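# A short proof of the generalized Cornfield conditions for the risk difference

Claude

*Autonomous unpublished manuscript*

## Summary

An unmeasured confounder can account for an observed association only if it is strongly related to both exposure and outcome. Ding & VanderWeele (2014) made this precise on the risk difference scale, for a categorical confounder and a zero average causal effect. We give a simpler proof of their conditions. It rests on one remark: an effect that averages to zero cannot be positive among both the exposed and the unexposed. We use the remark in three ways. First, it reduces their three theorems on the risk difference to one chain of inequalities, without their bias identity. Second, it gives their conditions for the relative risk without calculus or imported bounds. Third, it yields a necessary and sufficient condition, which confirms that their risk difference thresholds are sharp, except for one threshold in an explicit range.

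## 1. Confounding, the Average Null and Cornfield's Argument

An association found in an observational study may reflect a common cause that nobody measured. Fisher (1957) raised this possibility for smoking and lung cancer. Cornfield et al. (1959) replied by working out how strong such a cause would have to be. Their calculation is easy because they took the exposure to have no effect at any level of the confounder. The exposed and the unexposed then share one list of stratum-specific risks, and differ only in the weights with which they average it.

Ding & VanderWeele (2014) assumed only that the effect is zero on average. There are then two lists of risks, and much of their argument goes into handling both at once. We show that one list can be discarded: one of the two, applied to both groups, already produces an association at least as strong as the observed one. Their main results are restated as Theorems 1–3 in §4, and Appendix A contains the complete proof of all three. The other appendices treat the relative risk and sharpness.

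## 2. Notation and Definitions

The exposure $E$ and outcome $D$ are binary, and the confounder $U$ takes values $0,\ldots,K-1$. Write
$$
p=\mathrm{pr}(E=1),\qquad f_{jk}=\mathrm{pr}(U=k\mid E=j),\qquad r_{ek}=\mathrm{pr}(D=1\mid E=e,U=k).
$$
A model is any choice of $p\in(0,1)$, two probability vectors $(f_{0k})$ and $(f_{1k})$, and risks $r_{ek}\in[0,1]$. We allow empty cells, with their risks still specified, because the extremal cases of Ding & VanderWeele (2014) have them.

The risks of group $e$, standardized to group $j$, give
$$
m_{ej}=\sum_{k=0}^{K-1} r_{ek}f_{jk}.
$$
The observed risk difference and relative risk are $\mathrm{RD}_{ED}=m_{11}-m_{00}$ and $\mathrm{RR}_{ED}=m_{11}/m_{00}$. Other subscripts denote the same contrasts for other variables. We code $E$ so that $\mathrm{RD}_{ED}\ge0$.

Ding & VanderWeele (2014) distinguish three null hypotheses.

**Assumption 1.** $\sum_k (r_{1k}-r_{0k})\,\mathrm{pr}(U=k)=0$.

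**Assumption 2.** $r_{1k}=r_{0k}$ for every $k$.

**Assumption 3.** The potential outcomes $D(1)$ and $D(0)$ coincide for everyone.

When exposure is ignorable given $U$ (Rosenbaum & Rubin, 1983), the sum in Assumption 1 is the average causal effect, and each assumption implies the one before it.

A binary $U$ is coded so that $\mathrm{RD}_{EU}=f_{11}-f_{01}>0$. In the remaining case, $f_{11}=f_{01}$, Assumption 1 forces $\mathrm{RD}_{ED}=0$ and there is no association to explain.

## 3. Generalized Cornfield Conditions for the Relative Risk

In this section all $f_{jk}$ and $r_{ek}$ are positive. For a binary confounder, Assumption 1 implies
$$
\mathrm{RR}_{EU}\ge \mathrm{RR}_{ED},\qquad \max(\mathrm{RR}_{UD\mid E=1},\mathrm{RR}_{UD\mid E=0})\ge \mathrm{RR}_{ED}.\tag{1}
$$
Under Assumption 2 these are the conditions of Cornfield et al. (1959) and Schlesselman (1978).

For a categorical confounder, put
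$$
U_E=\frac{\max_k (f_{1k}/f_{0k})}{\min_k (f_{1k}/f_{0k})},\qquad U_D'=\max_{e=0,1}\frac{\max_k r_{ek}}{\min_k r_{ek}}.
$$
By Bayes' rule, $U_E$ is the largest odds ratio of exposure between two levels of $U$. Assumption 1 implies
$$
\min(U_E,U_D')\ge \mathrm{RR}_{ED},\tag{2}
$$
$$
\max(U_E,U_D')\ge\left\{\mathrm{RR}_{ED}^{1/2}+(\mathrm{RR}_{ED}-1)^{1/2}\right\}^2.\tag{3}
$$

Lee (2011) found (2) and (3) under Assumption 3, and Ding & VanderWeele (2014) extended (1)–(3) to Assumption 1. For (1) they differentiated with respect to $p$. For (2) and (3) they relied on two bounds and a harmonic mean identity from Lee's paper. Appendix B proves all three directly.

## 4. Generalized Cornfield Conditions for the Risk Difference

On the difference scale the sensitivity parameters are
$$
\alpha_k=f_{1k}-f_{0k},\qquad \beta_{ek}=r_{ek}-r_{e0},\qquad A=\max_{k\ge1}|\alpha_k|,\qquad B=\max_{e=0,1}\,\max_{k\ge1}|\beta_{ek}|.
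$$
Thus $A$ measures the imbalance of the confounder between exposure groups, and $B$ measures how far the risk can move from that of the reference level. Both lie in $[0,1]$. The next three theorems are those of Ding & VanderWeele (2014), with their numbering.

**Theorem 1.** *Let $K=2$ and $\beta=\max(\mathrm{RD}_{UD\mid E=1},\mathrm{RD}_{UD\mid E=0})$. Assumption 1 implies*
$$
\min(\mathrm{RD}_{EU},\beta)\ge \mathrm{RD}_{ED},\qquad \max(\mathrm{RD}_{EU},\beta)\ge \mathrm{RD}_{ED}^{1/2}.\tag{4}
$$

Under Assumption 2, $\beta=\mathrm{RD}_{UD}$, and the first inequality is the one discussed by Poole (2010). With more levels, the thresholds depend on $K$.

**Theorem 2.** *Let $K\ge3$. Assumption 1 implies*
$$
A\ge \mathrm{RD}_{ED}/(K-1),\tag{5}
$$
$$
B\ge \mathrm{RD}_{ED}/2,\tag{6}
$$
$$
\max(A,B)\ge\max\left[\{\mathrm{RD}_{ED}/(K-1)\}^{1/2},\ \mathrm{RD}_{ED}/2\right].\tag{7}
$$

The factor $1/2$ disappears if exposure depletes only the reference level.

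**Assumption 4.** None of $\alpha_1,\ldots,\alpha_{K-1}$ is negative.

**Theorem 3.** *Let $K\ge2$. Assumptions 1 and 4 imply (5) and*
$$
B\ge \mathrm{RD}_{ED},\qquad \max(A,B)\ge\max\left[\{\mathrm{RD}_{ED}/(K-1)\}^{1/2},\ \mathrm{RD}_{ED}\right].\tag{8}
$$

The original proof centres both conditional distributions of $U$ at the marginal one, re-expresses the deviations through $\alpha_k$, and arrives at the identity
$$
\mathrm{RD}_{ED}=\sum_{k\ge1}\alpha_k\{(1-p)\beta_{1k}+p\beta_{0k}\}.\tag{9}
$$
The proof of each theorem then removes the weights $p$ and $1-p$ again. Appendix A bypasses (9). A comparison of two signs removes $p$ and one list of risks at the outset. Only the closing estimates, which bound a single sum, are shared with the original proof.

Ding & VanderWeele (2014) also state that all these thresholds are sharp. The following result, which is not needed for Theorems 1–3, decides when that is so. For $n=K-1$, $a,b\in[0,1]$ and $i=0,\ldots,n$, define
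$$
F_i(a,b)=b\min(ia,1)+\min(b,1-b)\min\{(n-i)a,1\}.
$$

**Theorem 4.** *Let $0<d\le1$. A model satisfying Assumption 1 with $\mathrm{RD}_{ED}=d$, $A\le a$ and $B\le b$ exists if and only if $d\le\max_iF_i(a,b)$. One that also satisfies Assumption 4 exists if and only if $d\le F_n(a,b)$. In both cases the model can be chosen to satisfy Assumptions 2 and 3.*

**Corollary 1.** *For each $K$ and each $\mathrm{RD}_{ED}=d\in(0,1]$, every bound in Theorems 1–3 is attained, even under Assumption 3, with one exception. The bound (7) is not attained, and can be strictly raised, exactly when*
$$
K=3\ \text{ and }\ d>\tfrac12,\qquad\text{or}\qquad K\text{ is even and }\ \frac{4(K-1)}{K^2}<d<\frac4{K-2}.
$$

Sharpness here means that only $K$ and $\mathrm{RD}_{ED}$ are held fixed, and not the whole distribution of $(E,D)$.

## 5. Illustrations

*Example 1.* Let $K=2$, $p=1/2$, $f_{11}=0.8$ and $f_{01}=0.2$. Take the risks $(r_{00},r_{01})=(0.1,0.5)$ and $(r_{10},r_{11})=(0.2,0.4)$. Assumption 1 holds but Assumption 2 fails. The observed risks are $0.36$ and $0.18$.

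Applying the risks of the unexposed to both groups gives $0.42$ and $0.18$, a stronger association on either scale. Applying those of the exposed gives $0.36$ and $0.24$, a weaker one. The list of risks to be kept must therefore be chosen, and Lemma 1 in Appendix A makes the choice.

*Example 2.* For a genotype with three levels, $F_1=a\min(2b,1)$ and $F_0\le F_2=b\min(2a,1)$. Theorem 4 becomes
$$
d\le\min\{2ab,\ \max(a,b)\}.
$$
For smoking and lung cancer, Ding & VanderWeele (2014) use $d=0.094\%$ and obtain the threshold $2.168\%$ for $\max(A,B)$. It is attained. For $d=0.72$, however, (7) gives $0.6$, whereas the least possible value of $\max(A,B)$ is $0.72$.

## 6. Discussion

The ingredients of the proof are old. Splitting a difference of rates into a part due to composition and a part due to stratum-specific rates goes back at least to Kitagawa (1955). The sums $\sum_k\alpha_k\beta_{ek}$ are the known biases for the effects among the exposed and the unexposed (VanderWeele & Arah, 2011). Related bounds on the difference scale are given by Sjölander & Hössjer (2021) and Arah (2026).

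The closest antecedents are Lee (2011) and Ding & VanderWeele (2014, 2016). On the ratio scale, they bound the bias in each exposure group and then combine the two bounds through a weighted mean. Our change is to select one group before bounding anything. The weights then never have to be computed, and the same selection serves both scales. The price is that we obtain an inequality in place of the exact formula (9), but the Cornfield conditions need no more.

The argument also covers nonzero effects, which Ding & VanderWeele (2016) consider. If the sum in Assumption 1 equals $\tau$, one of the two differences in (A1) below is at most $\tau$. Hence $\mathrm{RD}_{ED}-\tau\le m_{e1}-m_{e0}$ for some $e$. For $\tau\le \mathrm{RD}_{ED}$, the same proof then gives Theorems 1–3 with $\mathrm{RD}_{ED}-\tau$ in place of $\mathrm{RD}_{ED}$.

---

# Supplementary Materials

## Appendix A

Here we prove the conditions for the risk difference, starting from the definitions.

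**Lemma 1.** *Under Assumption 1, some $e\in\{0,1\}$ has $m_{e1}\ge m_{11}$ and $m_{e0}\le m_{00}$.*

*Proof.* Since $\mathrm{pr}(U=k)=pf_{1k}+(1-p)f_{0k}$, Assumption 1 reads
$$
p\,(m_{11}-m_{01})+(1-p)(m_{10}-m_{00})=0.\tag{A1}
$$
So either $m_{11}\le m_{01}$, and $e=0$ works, or $m_{10}\le m_{00}$, and $e=1$ works. ∎

*Proof of Theorems 1–3.* Take this $e$. Because $\sum_{k\ge0}\alpha_k=0$,
$$
\mathrm{RD}_{ED}\ \le\ m_{e1}-m_{e0}\ =\ \sum_{k\ge0}\alpha_kr_{ek}\ =\ \sum_{k\ge1}\alpha_k\beta_{ek}\ \le\ B\sum_{k\ge1}|\alpha_k|.\tag{A2}
$$
The last sum is at most $(K-1)A$, and also at most $\sum_k(f_{1k}+f_{0k})=2$. Under Assumption 4 it is at most $\sum_kf_{1k}=1$. Since $AB\le A$ and $AB\le\max(A,B)^2$, Theorems 2 and 3 follow.

For $K=2$, (A2) gives $0\le\mathrm{RD}_{ED}\le\alpha_1\beta_{e1}\le \mathrm{RD}_{EU}\,\beta$. As $\mathrm{RD}_{EU}>0$, both factors on the right lie in $[0,1]$. Their product is at most the smaller factor and at most the square of the larger, which is Theorem 1. ∎

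## Appendix B

Here we prove the conditions for the relative risk.

*Proof of (1)–(3).* Take $e$ from Lemma 1. Put $x_k=f_{1k}/f_{0k}$ and $y_k=r_{ek}/m_{e0}$, and write $\langle z\rangle=\sum_kf_{0k}z_k$. Then $\langle x\rangle=\langle y\rangle=1$, and
$$
\mathrm{RR}_{ED}\le m_{e1}/m_{e0}=\langle xy\rangle\le\min\left(\max_kx_k,\ \max_ky_k\right).
$$
Since $\min_kx_k\le1$ and $\min_ky_k\le1$, we have $\max_kx_k\le U_E$ and $\max_ky_k\le U_D'$. This proves (2).

For $K=2$ we have $\max_kx_k=\mathrm{RR}_{EU}$. Also $\beta_{e1}\ge0$ by (A2), so $\max_ky_k\le r_{e1}/r_{e0}=\mathrm{RR}_{UD\mid E=e}$. This proves (1).

For (3) we use the standard device behind the Kantorovich inequality and the variance bound of Bhatia & Davis (2000). Let $M=\max(U_E,U_D')$ and $c=\min_kx_k$. Averaging $(x_k-c)(Mc-x_k)\ge0$ and completing the square gives
$$
\langle x^2\rangle\le(M+1)c-Mc^2\le\frac{(M+1)^2}{4M}.
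$$
The same final bound holds for $\langle y^2\rangle$, and hence for $\langle xy\rangle$, because $2xy\le x^2+y^2$. Therefore
$$
\mathrm{RR}_{ED}^{1/2}\le\frac{M+1}{2M^{1/2}},\qquad(\mathrm{RR}_{ED}-1)^{1/2}\le\frac{M-1}{2M^{1/2}}.
$$
Adding and squaring gives (3). ∎

## Appendix C

Here we settle sharpness. For a given $i$, write $S=\min(ia,1)$, $T=\min\{(n-i)a,1\}$ and $w=\min(b,1-b)$, so that $F_i=bS+wT$.

*Proof of Theorem 4.* For necessity, take $e$ from Lemma 1, and put $u=\max_{k\ge0}\beta_{ek}$ and $v=-\min_{k\ge0}\beta_{ek}$. Both lie in $[0,b]$, since $\beta_{e0}=0$. Their sum is the range of the risks $r_{ek}$, so $u+v\le\min(2b,1)=b+w$.

Suppose exactly $i$ of $\alpha_1,\ldots,\alpha_n$ are nonnegative. These sum to at most $S$, and the absolute values of the others sum to at most $T$. By (A2), $d\le uS+vT$. If $S\ge T$, then
$$
d\le u(S-T)+(u+v)T\le b(S-T)+(b+w)T=F_i.
$$
If $S<T$, exchanging the two terms gives $d\le F_{n-i}$. Under Assumption 4 we have $i=n$ and $T=0$, so $d\le F_n$.

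For sufficiency, suppose $d\le F_i$, put $\lambda=d/F_i$, and take any $p$. Among the exposed, spread mass $S$ evenly over levels $1,\ldots,i$. Among the unexposed, spread mass $T$ evenly over levels $i+1,\ldots,n$. In each group put the remaining mass at level $0$. Generate $D(1)=D(0)$ independently of $E$ given $U$, with risks
$$
r_{0k}=r_{1k}=\begin{cases}\lambda w,&k=0,\\ \lambda(w+b),&1\le k\le i,\\ 0,&k>i.\end{cases}
$$
These lie in $[0,1]$, and Assumptions 1–3 hold. Moreover $A\le a$, $B\le b$ and $\mathrm{RD}_{ED}=\lambda(bS+wT)=d$. When $i=n$, Assumption 4 holds too. ∎

Empty cells can be removed from this construction by mixing both distributions of $U$ with the uniform distribution, with weight $\varepsilon$. This preserves the assumptions and $B$, and multiplies $A$ and $\mathrm{RD}_{ED}$ by $1-\varepsilon$.

*Proof of Corollary 1.* With $s=\max\{(d/n)^{1/2},d\}$,
$$
F_n(d/n,1)=F_n(1,d)=F_n(s,s)=d.
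$$
By Theorem 4, the bounds (5) and (8) are attained under Assumption 4. For $n=1$ the constructed models have $\mathrm{RD}_{EU}=A$ and $\beta=B$, so they attain (4). For $n\ge2$ we have $F_1(1,d/2)=d$, so (6) is attained.

It remains to consider (7), where $n\ge2$. Let $t$ be its right-hand side, so that $d=t\min(nt,2)$. With $a=b=t$,
$$
F_i(t,t)\le t(S+T)\le t\min(nt,2)=d.
$$
By Theorem 4, (7) is attained exactly when both steps are equalities for some $i$. Otherwise the threshold can be strictly raised, because the $F_i$ are continuous.

If $t>1/2$, then $\min(nt,2)>1$. Equality in the second step then forces $T>0$, which makes the first step strict. So (7) is not attained. This case is $d>n/4$, that is, $K=3$ with $d>1/2$, or $K=4$ with $d>3/4$.

If $t\le1/2$, the first step is always an equality. The second is an equality exactly when $it$ and $(n-i)t$ are both at most $1$ or both at least $1$. For odd $K$, the choice $i=n/2$ achieves this. For even $K$, some $i$ achieves it if and only if the most balanced split, into $K/2$ and $K/2-1$, does. That split fails exactly when $2/K<t<2/(K-2)$.

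Since $t\min(nt,2)$ is strictly increasing in $t$, this last range is $4(K-1)/K^2<d<4/(K-2)$. For $K=4$ and $d\le1$ it is the range $d>3/4$ already found. ∎
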